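# The cost of computing density based distances in high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Grid and graph methods for density-based distances need exponentially many points in the dimension $d$. We ask what the distance costs when the density is a mixture of a few log-concave clusters, and determine the logarithm of the number of density queries up to a constant factor. For one cluster, or any unimodal density, relative error $\epsilon$ costs $\mathrm{poly}(1/\epsilon)$ queries in every dimension. For two or more clusters it costs $\exp\Theta\big(\beta^{-1/2}\log(1+\sqrt{\beta/\epsilon})\big)$ queries, where the metric depends on the density through its power $f^\beta$. For fixed $\beta$ this is polynomial in $1/\epsilon$ and independent of $d$. Under the high-dimensional scaling $\beta=1/d$, it is $\exp\Theta(\epsilon^{-1/2})$ at low accuracy and $(1/\epsilon)^{\Theta(\sqrt d)}$ at high accuracy.

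## 1. Introduction

A density-based distance (DBD) makes travel cheap where data are plentiful. A path is charged $g(f)$ per unit length, where $f$ is the density and $g$ is decreasing. (Sajama & Orlitsky, 2005) studied these metrics for bounded $g$. They set aside grid methods (Sethian, 1999) because of their exponential size, and used a graph on $n$ samples instead. Their guarantee is a relative error of about $n^{-1/2d}$, which (Taupin, 2026) improved to $(\log n/n)^{1/d}$. Both guarantees still call for exponentially many points.

Such a cost is to be expected for arbitrary densities, since a shortcut can hide in any of exponentially many directions. But the premise behind DBD metrics is that the data form a few clusters, and the interpolation example of Sajama and Orlitsky is a single Gaussian. We therefore ask: *what does it cost to compute the distance when $f$ is a mixture of $k$ log-concave clusters?*

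Even one cluster makes the problem nonconvex. Let $g$ be constant at low densities, as in their paper, and let the segment between two points pass beside the cluster. The segment is locally shortest, although a detour through the cluster may be much shorter. This does not happen for the unbounded weight $f^{-\beta}$, under which a log-concave density has nonpositive curvature (Groisman et al., 2026).

(Sorrenson et al., 2025) argued that the density should enter through $f^\beta$ with $\beta=1/d$ in high dimensions. They compute geodesics of Gaussian mixtures by local relaxation, without a global guarantee. The closest global guarantees we know come from optimal control. For switching among $k$ linear-quadratic systems, the max-plus method of (McEneaney, 2007) costs $d^3k^{O(\epsilon^{-1}\log(1/\epsilon))}$ under the assumptions of (Qu, 2013). It relies on quadratic formulas that are unavailable here.

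To our knowledge, no dimension-free upper bound or matching lower bound was known for our question. With the weight $g(f^\beta)$, we obtain the following numbers of queries.

| Density | Accuracy | Queries |
|---|---|---|
| unimodal | all small $\epsilon$ | $(1/\epsilon)^{\Theta(1)}$ |
| $k\ge2$ clusters | $\epsilon\ge\beta$ | $\exp\Theta(\epsilon^{-1/2})$ |
| $k\ge2$ clusters | $\epsilon<\beta$ | $(2\beta/\epsilon)^{\Theta(\beta^{-1/2})}$ |

The upper bounds hold in every dimension and produce a nearly shortest path. The lower bounds apply to all randomized algorithms once $d\ge1+\beta^{-1/2}$.

## 2. Problem setup and definitions

Fix distinct $x,y\in\mathbb R^d$, a density $f$ and $\beta\in(0,1]$. Put
$$w=g(f^\beta),\qquad \Gamma(\gamma)=\int w(\gamma)\,|\gamma'|\,dt,\qquad D=\inf_\gamma\Gamma(\gamma),$$
where $\gamma$ ranges over paths from $x$ to $y$. We assume the following about $g$.

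**[Ag1]** $g$ is nonincreasing and nonconstant, with values in $[g_0,1]$ for some $g_0>0$.

**[Ag2]** $h(u)=g(e^{-u})$ is $C^2$, with bounded first and second derivatives.

If $g$ also equals one near zero, then $t\mapsto g(t^\beta)$ satisfies the assumptions of Sajama and Orlitsky for every $\beta$.

Let $\Omega$ be the closed ball of radius $2|x-y|/g_0^2$ about $x$. Our assumptions on the density are:

**[Af1]** $f=f_1+\dots+f_k$ with each $f_i$ log-concave. The mixing weights are absorbed into the $f_i$.

**[Af2]** Each convex function $W_i=-\beta\log f_i$ is $L/|x-y|$-Lipschitz on $\Omega$.

A *query* at $p\in\mathbb R^d$ returns every $W_i(p)$, with a subgradient where one exists. The answers are Borel functions of $p$.

**Definition 1.** *$Q_k(\epsilon,\beta,d)$ is the least number of queries with which a randomized algorithm, given $x$ and $y$, returns $\hat D$ satisfying $|\hat D-D|\le\epsilon D$ with probability at least $2/3$, for every density satisfying [Af1] and [Af2].*

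We rescale space so that $|x-y|=1$, leaving the values of $f$ unchanged. Then $g_0\le D\le1$, so additive and relative errors are equivalent. Shortest paths exist by compactness and have Euclidean length at most $1/g_0$. The normalization of $f$ plays no role until Lemma 6.

We have $w=h(S(W_1,\dots,W_k))$, where
$$S(u)=-\beta\log\sum_ie^{-u_i/\beta}.$$
The function $S$ is concave, its gradient is a probability vector, and its Hessian has norm at most $1/\beta$.

Positive constants $C,c$, and those implicit in $O(\cdot)$, depend only on $g,k,L$. Throughout, $\epsilon$ is smaller than such a constant. We write
$$\Psi(\epsilon,\beta)=\beta^{-1/2}\log\big(1+\sqrt{\beta/\epsilon}\big).$$

## 3. Computing DBD metrics for one cluster

This section needs neither [Ag2] nor log-concavity. We assume that $f$ is *unimodal*, meaning that its superlevel sets are convex, and that $w$ is $L$-Lipschitz on $\Omega$ with $L\ge1$. A query at $p$ returns $w(p)$ and a unit vector $n$ such that $n\cdot(q-p)\le0$ whenever $w(q)<w(p)$. This covers the case $k=1$ of Section 2, with $n$ a normalized subgradient.

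For the integers $i\ge0$ with $\nu_i=1-i\epsilon\ge g_0$, let $K_i=\{p\in\Omega:w(p)\le\nu_i\}$. These sets are convex and nested. A polygon of *depth* $j$ has vertices $p_0=x,p_1,\dots,p_{2j+1}=y$. It is *feasible* if $p_i,p_{2j+1-i}\in K_i$ for all $i\le j$. Its cost is
$$P_j(p)=\sum_{l=0}^{2j}\nu_{\min(l,\,2j-l)}\,|p_{l+1}-p_l|.$$
Visiting a prescribed sequence of convex sets is a convex program, as in (Polishchuk & Mitchell, 2005). The next lemma shows that only the depth has to be guessed.

**Lemma 1 (Reduction to the depth).** *Some feasible polygon $p^*$, with vertices within $1/g_0$ of $x$, has $P_j(p^*)\le D+\epsilon/g_0$. Conversely, if a polygon in $\Omega$ has $w(p_i),w(p_{2j+1-i})\le\nu_i+\epsilon$ for all $i\le j$, then $\Gamma(p)\le(1+\epsilon/g_0)P_j(p)$.*

*Proof.* Let $K_j$ be the deepest set met by a shortest path. For $i\le j$, let $p_i^*$ and $p^*_{2j+1-i}$ be its first and last points in $K_i$. Between $p_l^*$ and $p^*_{l+1}$ the path has weight at least $\nu_{\min(l,2j-l)}-\epsilon$. Summing gives the first claim. For the second, convexity of the sublevel sets gives $w\le\nu_{\min(l,2j-l)}+\epsilon$ along edge $l$. □

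**Theorem 1 (One cluster).** *For a unimodal density in any dimension, a deterministic algorithm finds $D$ within relative error $\epsilon$, and a path of length at most $(1+\epsilon)D$, using at most $C(g_0)L^2\epsilon^{-6}$ queries.*

*Proof.* We use normalized steps as in (Nesterov, 1984). Record the segment, which has depth zero. For each $j\ge1$, start with all free vertices at $x$ and repeat the following, projecting the vertices onto $\Omega$ after every step.

*Case (a): some vertex $p_l$ has weight exceeding its prescribed level by more than $\epsilon$.* The ball of radius $\epsilon/L$ about $p_l^*$ lies in $\{w<w(p_l)\}$, so $n\cdot(p_l-p_l^*)\ge\epsilon/L$. Move $p_l$ by $-\epsilon n/L$. This lowers $|p-p^*|^2$ by at least $\epsilon^2/L^2$.

*Case (b): there is no such vertex.* Record $p$, and subtract $\epsilon/(8j)$ times a subgradient of $P_j$. The subgradient has squared norm at most $8j$. Unless $P_j(p)\le P_j(p^*)+\epsilon$, this lowers $|p-p^*|^2$ by at least $\epsilon^2/(8j)$.

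These comparisons apply at the depth of $p^*$, where initially $|p-p^*|^2\le2j/g_0^2$. So within $C(g_0)j(L^2+j)/\epsilon^2$ steps we record a polygon of cost at most $D+2\epsilon/g_0$.

Run that many steps at each depth, and return the cheapest recorded polygon with its cost. Each step uses $2j$ queries, and $j\le1/\epsilon$. Lemma 1 completes the proof after rescaling $\epsilon$. □

## 4. Computing DBD metrics for mixtures

With several clusters, we guess how each $W_i$ varies along an optimal path. We then run a noisy descent that uses the guess, and repeat many times.

We first pass from length to action, by the classical Maupertuis principle. Give $H^1_0([0,1];\mathbb R^d)$ the inner product $\langle\xi,\zeta\rangle=\int\xi'\cdot\zeta'$. Let $\gamma_0$ be the segment from $x$ to $y$, and let $\mathcal P=\{\gamma:\|\gamma-\gamma_0\|\le g_0^{-2}\}$. Paths in $\mathcal P$ stay within $1.5g_0^{-2}$ of $x$. For $T\in[1,g_0^{-2}]$, put $H=T^2h^2/2$ and
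$$F(\gamma)=\int_0^1\tfrac12|\gamma'|^2+\tfrac12T^2w(\gamma)^2\,dt.$$

**Lemma 2 (Length and action).** *We have $\Gamma\le F/T$. Minimizers $\gamma^*$ of $F$ exist, lie in $\mathcal P$, and satisfy $|\gamma^{*\prime}|,|\gamma^{*\prime\prime}|\le C$. Every shortest path, parametrized so that $|\gamma'|=T^*w$, minimizes $F$ for some $T=T^*\in[1,g_0^{-2}]$. If $|T-T^*|\le\epsilon$, then $\min F/T\le D+\epsilon$.*

*Proof.* The first claim is the AM–GM inequality, with equality when $|\gamma'|=Tw$. For a shortest path take $T^*=\int ds/w$, where $s$ is arc length. This path has $F/T=\frac D2(T/T^*+T^*/T)$ for every $T$, which proves the last two claims.

Outside $\mathcal P$ we have $F>F(\gamma_0)$, and on $\mathcal P$ the direct method gives a minimizer. Since $w^2$ is Lipschitz on $\Omega$, minimality gives $|\int\gamma^{*\prime}\cdot\zeta'|\le C\int|\zeta|$ for all $\zeta\in H_0^1$. Hence $|\gamma^{*\prime\prime}|\le C$. The mean of $\gamma^{*\prime}$ is a unit vector, so $|\gamma^{*\prime}|\le C$ as well. □

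Fix such a $T$ on a grid of spacing $\epsilon$, and fix a minimizer $\gamma^*$. Its *profile* is $u^*_i(t)=W_i(\gamma^*(t))$. Set
$$m=\big\lceil C_*\max(\beta,\epsilon)^{-1/2}\big\rceil,\qquad\eta=m^{-2},$$
where the constant $C_*$ is chosen large in Lemma 4.

For $\gamma\in\mathcal P$, let $\xi=\gamma^*-\gamma$ and $u_i=W_i\circ\gamma$, and let $n_i(t)$ be the subgradient returned at $\gamma(t)$. Define
$$\delta_i=u_i^*-u_i,\qquad a_i=n_i\cdot\xi,\qquad B_i=\delta_i-a_i,\qquad\hat B_i=\min(B_i,1/m).$$
Convexity gives $B_i\ge0$. The following lemma says that the profile error $\delta_i$ can oscillate only when $B_i$ or $\xi'$ is large. It is the source of the exponent $\beta^{-1/2}$.

**Lemma 3 (Oscillation of the profile error).** *For some $C_0$, the functions $\varphi_i=u_i^*+C_0t^2$ are convex and $C$-Lipschitz. There is a partition of $[0,1]$ into $O(m)$ dyadic intervals $I$ of length at most $1/m$, on each of which every $u_i^*$ is within $C\eta$ of its chord. Moreover, for all $\gamma\in\mathcal P$ and $[t_1,t_2]\subset I$,*
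$$\min\big(|\delta_i(t_2)-\delta_i(t_1)|,\eta\big)^2\le\frac{C\eta}{|I|}\int_{t_1}^{t_2}\big(\hat B_i+|\xi'|^2\big)\,dt.\tag{1}$$
*The constants do not depend on $C_*$.*

*Proof.* Extend $\gamma^*$ along its tangents to $[-1/m,1+1/m]$. For large $m$ it stays inside $\Omega$. Put $p_i=n_i\cdot\gamma^{*\prime}$. The subgradient inequality at $\gamma(t)$ and the bound on $\gamma^{*\prime\prime}$ give
$$u_i^*(t')\ge u_i^*(t)-B_i(t)+p_i(t)(t'-t)-C_0(t'-t)^2.\tag{2}$$
The same argument with $\gamma=\gamma^*$ gives $\varphi_i$ a supporting line at every point, so $\varphi_i$ is convex on the extended interval. It is Lipschitz by Lemma 2. Thus the measure $\mu=\sum_i\varphi_i''$ has mass at most $C$.

Starting from $[0,1]$, bisect an interval $I$ whenever $|I|>1/m$ or $|I|\mu(3I)>\eta$. Here $3I$ is the concentric open interval of triple length. At most $C\ell/\eta$ intervals of a given length $\ell\le1/m$ are bisected. Summing over dyadic $\ell$ shows that the partition has $O(m)$ intervals. On each, the chord error is at most $|I|\mu(3I)+C_0|I|^2\le C\eta$.

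Let $\sigma=\lambda|I|$ with $0<\lambda\le1$. Taking $t'=t\pm\sigma$ in (2) gives, for almost every $t\in I$,
$$|p_i(t)-u_i^{*\prime}(t)|\le\mu\big((t-\sigma,t+\sigma)\big)+B_i(t)/\sigma.$$
The left side is also at most $C$, and $\sigma\le1/m$. We may therefore replace $B_i$ by $C\hat B_i$.

The function $t'\mapsto u_i(t')-n_i(t)\cdot\gamma(t')$ is minimized at $t$, so $u_i'=n_i\cdot\gamma'$ almost everywhere. Consequently
$$|p_i-u_i'|\le L|\xi'|\le\sigma+L^2|\xi'|^2/\sigma.$$
Adding the two bounds and integrating gives
$$|\delta_i(t_2)-\delta_i(t_1)|\le3\lambda\eta+\frac C{\lambda|I|}\int_{t_1}^{t_2}\big(\hat B_i+|\xi'|^2\big).$$
If the minimum $X$ in (1) is positive, take $\lambda=X/(6\eta)$. □

We now describe the guess. The convex $C$-Lipschitz functions on $[0,1]$ that vanish at zero have an $\eta$-net of size $\exp O(\eta^{-1/2})$ in the supremum norm (Bronshtein, 1976). There are $\exp O(m)$ dyadic partitions with $O(m)$ intervals, by counting binary trees. We guess $T$, the partition, and a net element for each $\varphi_i-W_i(x)$. Interpolating at the partition points gives functions $\bar u_i$ that are affine on each $I$. For a correct guess,
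$$|\bar u_i-u_i^*|\le C_1\eta.$$

When $\epsilon<\beta$ we guess two more things.

1. We guess which intervals are *active*, meaning that $H_I=\max_IH'(S(u^*))\ge C_2/m$. Since $S(u^*)$ and $H'$ are Lipschitz, we can fix $C_2$ so that active intervals satisfy
$$H_I/2\le H'(S(u^*(t))+\omega)\le2H_I\qquad(t\in I,\ |\omega|\le1/m).\tag{3}$$
2. The function $\partial_iS(\bar u(t))$ is log-concave on $I$. Let $t_{I,i}$ maximize it. We guess $c_{I,i}$ within $\sqrt{\beta\epsilon}$ of $u_i^*(t_{I,i})$. Given $\bar u$, this takes $O(\sqrt{\beta/\epsilon})$ candidates.

The total number of guesses is $\epsilon^{-1}\exp O\big(m\log(2+\beta/\epsilon)\big)$.

Given the current path $\gamma$, we form a profile $v$ by one of two rules. The *coarse rule* is $v=\bar u$. The *fine rule*, used only when $\epsilon<\beta$, sets $v=u$ on inactive intervals. On an active interval it takes $v_i(t)$ to be the point of $[\bar u_i(t)-C_1\eta,\ \bar u_i(t)+C_1\eta]$ nearest to
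$$u_i(t)-u_i(t_{I,i})+c_{I,i}.$$

Let $\pi=\nabla S(v)$. Draw $t$ uniformly from $[0,1]$ and define elements of $H^1_0$ by
$$b_i(s)=(\min(s,t)-st)\,n_i(t),\qquad G=\gamma-\gamma_0+H'(S(u(t)))\sum_i\pi_i(t)b_i.$$
They have norm at most $C$ and take at most $k+1$ queries to compute. Also $\langle b_i,\xi\rangle=a_i(t)$. We measure progress by
$$\Phi(\gamma)=F(\gamma)-F(\gamma^*)+\tfrac14\|\xi\|^2.$$

**Lemma 4 (Descent inequality).** *For a correct guess and every $\gamma\in\mathcal P$,*
$$\Phi(\gamma)\le-\langle\mathbb EG,\xi\rangle+\Lambda\,\mathbb E\sum_i\langle b_i,\xi\rangle^2+\epsilon'.\tag{4}$$
*The coarse rule has $\Lambda=C$ and $\epsilon'=C\eta$. The fine rule has $\Lambda=Cm$ and $\epsilon'=C\epsilon$.*

*Proof.* Write $\theta=S(u)$, $\theta^*=S(u^*)$ and $\Delta=H(\theta+\pi\cdot a)-H(\theta^*)$. Expanding the kinetic energy and using $|H''|\le C$ gives
$$F(\gamma)-F(\gamma^*)+\tfrac12\|\xi\|^2\le-\langle\mathbb EG,\xi\rangle+C\int|a|^2+\int\Delta.\tag{5}$$
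It remains to bound $\int\Delta$.

Put $E=S(v)+\pi\cdot(u^*-v)-S(u^*)$, so that $0\le E\le2|u^*-v|_\infty$. Concavity gives $S(u)\le S(v)+\pi\cdot(u-v)$, which is the bound behind the EM algorithm (Dempster et al., 1977). Since $u^*-u=a+B$,
$$\theta+\pi\cdot a\le\theta^*+E-\pi\cdot B.\tag{6}$$
For the coarse rule this gives $\Delta\le C\eta$, as required. The fine rule has two cases.

*Case (a): $I$ is inactive.* Here $\pi=\nabla S(u)$. Monotonicity and the derivative bounds for $S$ give
$$\theta^*\ge S(u+a)\ge\theta+\pi\cdot a-\omega,\qquad\omega=\min(2|a|,|a|^2/\beta).$$
Since $H'(\theta^*)\le C_2/m$ and $1/\beta\le m^2$,
$$\Delta\le H'(\theta^*)\omega+C\omega^2\le Cm|a|^2.$$

*Case (b): $I$ is active.* For large $C_*$ we have $|u^*-v|_\infty\le2C_1\eta\le\beta$ and $E\le1/m$. By (3) and (6),
$$\Delta\le2H_IE-\tfrac12H_I\,\pi\cdot\hat B.\tag{7}$$
We have $S(u^*)-S(v)=-\beta\log\sum_i\pi_ie^{-(u_i^*-v_i)/\beta}$. Using $e^{-z}\le1-z+z^2$ for $|z|\le1$, and $\log(1+z)\le z$, we get
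$$E\le\beta^{-1}\sum_i\pi_i(u_i^*-v_i)^2.$$
The interval onto which $v_i(t)$ was projected contains $u_i^*(t)$. Therefore
$$|u_i^*(t)-v_i(t)|\le C\min\big(|\delta_i(t)-\delta_i(t_{I,i})|,\eta\big)+\sqrt{\beta\epsilon}.$$

The weight $\pi_i$ is within a factor $e^2$ of $\partial_iS(\bar u)$, which is log-concave on $I$ and peaks at $t_{I,i}$. Hence $\pi_i(t)\le e^4\pi_i(\tau)$ for every $\tau$ between $t$ and $t_{I,i}$. So we can multiply (1) by $\pi_i(t)$ and move this weight inside the integral. Summing over $i$ and integrating over $t\in I$ gives
$$\int_IE\le\frac{C\eta}\beta\int_I\big(\pi\cdot\hat B+|\xi'|^2\big)+2\epsilon|I|.$$
This $C$ does not depend on $C_*$, and $\eta/\beta\le C_*^{-2}$. For large $C_*$, (7) now yields
$$\int_I\Delta\le\tfrac14\int_I|\xi'|^2+C\epsilon|I|.$$
Substituting both cases into (5) proves (4). □

The quadratic term in (4) could be cancelled by a drift along the $b_i$, but that drift depends on the unknown $\gamma^*$. We add noise in these directions and bound the probability that it imitates the drift. This change of measure is standard in large deviation lower bounds (Freidlin & Wentzell, 1984).

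**Lemma 5 (Halving the error).** *Suppose (4) holds with $\Lambda\ge1$, and $64\epsilon'\le r^2\le g_0^{-4}$. From a path in $\mathcal P$ with $\|\xi\|\le r$, a procedure using $O(\Lambda^2/r^2)$ queries returns a path with $\Phi\le r^2/8$, with probability at least $e^{-C\Lambda}$. Such a path has $\|\xi\|^2\le r^2/2$.*

*Proof.* Take $\alpha=cr^2/\Lambda^2$, $\sigma^2=c\alpha r^2$ and $N=\lceil32/\alpha\rceil$. Starting from the given path $\gamma_1$, iterate
$$\gamma_{j+1}=\mathrm{Proj}_{\mathcal P}\Big(\gamma_j-\alpha G_j+\sigma\sum_iZ_{ji}b_{ji}\Big),$$
with a fresh $t$ and independent standard normal $Z_{ji}$ at each step. Return one of $\gamma_1,\dots,\gamma_N$ uniformly at random. Call the law of this experiment $\mathbb P$.

Define a second law $\mathbb P'$ by giving $Z_{ji}$ the conditional mean $2\Lambda\alpha\langle b_{ji},\xi_j\rangle/\sigma$. Let $R_j=\sum_i\langle b_{ji},\xi_j\rangle^2$. Projection does not increase the distance to $\gamma^*$, so (4) gives
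$$\mathbb E'\|\xi_{j+1}\|^2\le\mathbb E'\|\xi_j\|^2-2\alpha\,\mathbb E'\big[\Phi(\gamma_j)+\Lambda R_j-\epsilon'\big]+C(\sigma^2+\alpha^2\Lambda^2).$$
Summing over $j$ and taking $c$ small gives
$$\frac1N\sum_j\mathbb E'\big[\Phi(\gamma_j)+\Lambda R_j\big]\le\frac{r^2}{16}.$$
By Markov's inequality the procedure succeeds with $\mathbb P'$-probability at least $1/2$. The same bound gives
$$\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)=\frac{2\Lambda^2\alpha^2}{\sigma^2}\sum_j\mathbb E'R_j\le C\Lambda.$$
Finally, every event $A$ satisfies $\mathrm{KL}(\mathbb P'\|\mathbb P)\ge\mathbb P'(A)\log(1/\mathbb P(A))-\log2$. Apply this to the event of success. □

**Theorem 2 (Achievability).** *For every $d$ and $\beta\in(0,1]$,*
$$Q_k(\epsilon,\beta,d)\le\exp\big(C\,\Psi(\epsilon,\beta)\big).$$
*On success, the algorithm also returns a polygon of length at most $(1+\epsilon)D$.*

*Proof.* A *trial* picks a guess uniformly at random and starts from $\gamma_0$ with $r=g_0^{-2}$. It applies Lemma 5 with the coarse rule, halving $r^2$ each time, as long as $r^2\ge64\epsilon'$. This takes $O(\log m)$ rounds and ends with $r^2\le C\eta$. If $\epsilon<\beta$, it continues in the same way with the fine rule, for $O(\log(2+\beta/\epsilon))$ rounds.

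In either case the trial ends with $r^2\le C\epsilon$. If the guess is correct and every round succeeds, the final polygon has $\Phi\le C\epsilon$. By Lemma 2, its length is then at most $D+C\epsilon$. This happens with probability at least
$$\epsilon\exp\big(-Cm\log(2+\beta/\epsilon)\big).$$

Every trial, successful or not, uses $\mathrm{poly}(1/\epsilon)$ queries and returns a polygon in $\mathcal P$. A Riemann sum with $O(1/\epsilon)$ queries measures its length within $\epsilon$. Run enough trials for one to succeed with probability $2/3$, and return the polygon with the least measured length.

Both $m\log(2+\beta/\epsilon)$ and $\log(1/\epsilon)$ are $O(\Psi)$. Replacing $\epsilon$ by $c\epsilon$ completes the proof. □

The number of operations on vectors of $\mathbb R^d$ is polynomial in the number of queries. All other computations are independent of $d$.

## 5. Lower bounds

We construct two clusters with many nearly shortest paths, and then improve one of these paths in secret. Hiding a local perturbation is the standard method of (Nemirovski & Yudin, 1983). The work lies in creating enough ties while keeping both components log-concave.

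Write $p=(s,z)\in\mathbb R\times\mathbb R^N$, with $x=(0,0)$ and $y=(1,0)$. Fix $u_0$ with $h'(u_0)>0$. Fix a small constant $\kappa\le L/2$, so that $h'\ge c$ at all the arguments $u_0+O(\kappa)$ used below.

**Lemma 6 (Hiding a shortcut).** *Let $W_1,\dots,W_k$ be $L/2$-Lipschitz on $\Omega$, with each $W_i-\kappa|p|^2$ convex and*
$$W_i(s-4,z)\le W_i(s,z)-\kappa\qquad(-1\le s\le2).$$
*Let $D$ be the distance they define. Let $\psi_1,\dots,\psi_M\ge0$ be smooth, with values, gradients and Hessians bounded in norm by $\kappa$. Suppose the sets $\{\psi_j>0\}$ are disjoint and lie in $\{-1<s<2\}$.*

*Suppose also that, for each $j$, subtracting $\psi_j$ from every $W_i$ gives some path in $\{0\le s\le1\}$ a length below $D-2\epsilon$. Then $Q_k(\epsilon,\beta,d)\ge M/3$ for all $d\ge N+1$.*

*Proof.* Extend all functions to $\mathbb R^d$ by ignoring the extra coordinates. Restrict $f_i=e^{-W_i/\beta}$ to a cube that contains $\Omega$ and whose $s$-range contains $[-5,2]$. Neither step changes $D$. Call this the base instance.

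Instance $j$ replaces each $W_i$ by
$$W_i(s,z)-\psi_j(s,z)+\lambda\psi_j(s+4,z),$$
for some $\lambda\in[0,1]$. These functions are convex, and $L$-Lipschitz on $\Omega$. The distance in instance $j$ is below $D-2\epsilon$.

We choose $\lambda$ to preserve the total mass. At $\lambda=0$ the mass does not decrease. At $\lambda=1$ it changes by
$$\int\big(1-e^{-\psi_j/\beta}\big)\big[e^{\psi_j/\beta}f(s,z)-f(s-4,z)\big]\le0.$$
So some $\lambda$ leaves it unchanged. One common dilation of space now makes all the instances probability densities, and preserves [Af2] and relative errors.

Choose subgradients so that the answers for instance $j$ differ from the base answers only on $\{\psi_j>0\}$ and its translate. These regions are disjoint for different $j$. On the base instance, an algorithm making $q$ queries therefore enters some region $j$ with probability at most $q/M$. No output is correct for both instances. Hence the algorithm fails on instance $j$ with probability at least $2/3-q/M$, which forces $q\ge M/3$. □

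We now define the two clusters. Fix a nonzero smooth $\chi:\mathbb R\to[0,1]$ supported in $(0,1)$. Divide $[1/3,2/3]$ into $N$ equal *cells*, and let $\chi_i$ be $\chi$ rescaled to the $i$th cell. For small $\vartheta>0$ and $\lambda_i\in[0,N^{-1/2}]$, put
$$R=\vartheta/N,\qquad r=R/\sqrt N,\qquad A(s,z)=\sum_{i=1}^N\lambda_i\chi_i(s)z_i,$$
and define
$$M_\pm(s,z)=\max_{-1\le\tau\le2}\big[\tau s-\tau^2/2\pm A(\tau,z)\big],$$
$$W_\pm=u_0+\beta\log2+\kappa\big[(s+5)^2+|z|^2+\mathrm{dist}(z,[-r,r]^N)+M_\pm\big].$$
Each $M_\pm$ is a maximum of affine functions, and so is convex. It is 2-Lipschitz in $s$ and 1-Lipschitz in $z$. For small $\kappa$, it follows that $W_\pm$ satisfy the conditions of Lemma 6.

We call $[0,1]\times[-r,r]^N$ the *tube*. Let $U(s)=u_0+\kappa((s+5)^2+s^2/2)$, and write $A_s=\partial A/\partial s$.

**Lemma 7 (Geometry of the construction).** *Some shortest path is a graph $z(s)$ in the tube with $|z'|^2\le CR$. In the tube, $w$ is invariant under every sign change $z_i\mapsto-z_i$, and*
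$$S(W_+,W_-)=U+\kappa\big(|z|^2+\tfrac12A_s^2\big)-\beta\log\cosh(\kappa A/\beta)+O(\vartheta R^2).\tag{8}$$

*Proof.* Projecting $z$ onto $[-r,r]^N$ increases neither $W_\pm$ nor Euclidean length. So some shortest path has $z$ in this cube, where $|z|\le R$. Parametrize it as in Lemma 2. Taylor's formula over a time $\sqrt R$ gives $|dz/dt|\le C\sqrt R$. The speed is at least $g_0$, so $ds/dt$ has constant sign and is at least $g_0/2$. This proves the first claim.

For $z$ in the cube,
$$|A|\le\vartheta/N^2,\qquad|A_s|\le CR,\qquad|A_{ss}|\le C\vartheta.$$
The expression maximized in $M_\pm$ therefore equals
$$s^2/2\pm A\pm A_s(\tau-s)-\big(\tfrac12+O(\vartheta)\big)(\tau-s)^2,$$
with $A$ and $A_s$ evaluated at $(s,z)$. Hence $M_\pm=s^2/2\pm A+A_s^2/2+O(\vartheta R^2)$. Since $S$ is 1-Lipschitz for the supremum norm, (8) follows.

The maximized expression is strictly concave in $\tau$, and $A_s$ vanishes at cell endpoints and outside the cells. So the maximizer lies in the same cell as $s$, or equals $s$ if $s$ is in no cell. Changing the sign of $z_i$ thus exchanges $M_+$ and $M_-$ over cell $i$, and changes nothing elsewhere. □

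**Theorem 3 (Lower bound).** *For all $k$, $d$ and $\beta\in(0,1]$, we have $Q_k(\epsilon,\beta,d)\ge c\epsilon^{-1/3}$. If $k\ge2$ and $d\ge1+\beta^{-1/2}$, then*
$$Q_k(\epsilon,\beta,d)\ge\exp\big(c\,\Psi(\epsilon,\beta)\big).$$

*Proof.* Fix a smooth $\psi:[0,\infty)\to[0,1]$ equal to one on $[0,1/2]$ and zero on $[1,\infty)$.

For the first claim take $N=0$ and $W_i=u_0+\beta\log k+\kappa(s+5)^2$. Place $\lfloor1/(2\rho)\rfloor$ disjoint bumps $c\kappa\rho^2\psi(|s-s_j|/\rho)$ in $[0,1]$. Each lowers the distance by at least $c\rho^3$. Apply Lemma 6 with $\rho=C\epsilon^{1/3}$.

This also proves the second claim when $\beta$ exceeds a constant. We may therefore assume $\beta\le c_1^2$, with $c_1$ chosen below. We may also assume $k=2$, since a component can be split into equal parts.

We use the construction above, and two observations.

(i) Suppose each of $n$ functions on $[0,1]$ has $\max|\zeta|\ge c$ and $\int\zeta'^2\le C$. Each has $|\zeta|\ge c/2$ on an interval of constant length. By averaging, a constant fraction of them satisfy this at one common point $s_0$.

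(ii) For $2\rho$-separated points $z^1,\dots,z^M$ with $\rho\le R$, take
$$\psi_j=c\kappa\rho^2\,\psi(|z-z^j|/\rho)\,\psi(|s-\tfrac12|).$$
These are admissible bumps for Lemma 6. Consider a graph in the tube with $z(s_0)=z^j$ and $\int|z'|^2\le CR^2$. It stays within $\rho/2$ of $z^j$ on an interval of length at least $c\rho^2/R^2$. So subtracting $\psi_j$ shortens it by at least $c\rho^4/R^2$.

Write $w_0=h(U)$, $w_1=h'(U)\ge c$ and $D_0=\int_0^1w_0$. The segment has length $D_0$. Let $\zeta_0(s)=\min(3s,1,3-3s)$.

*Case (a): $\epsilon\le c_2\beta$, for a small constant $c_2$.* Here we create an $N$-parameter family of nearly shortest paths. Take
$$N=\lfloor c_1\beta^{-1/2}\rfloor,\qquad\vartheta=(N^2\epsilon)^{1/3},$$
so that $\vartheta R^2=\epsilon$. Since $|A|/\beta\le C\vartheta$, we can expand $\log\cosh$ and then $h$ in (8). In the tube this gives
$$w=w_0+w_1\sum_iV_i(s)z_i^2+O(\epsilon),\qquad V_i=\kappa+\frac{\lambda_i^2}2\Big(\kappa\chi_i'^2-\frac{\kappa^2}\beta\chi_i^2\Big).$$
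Here $\int|V_i|\le C$ and $|\sum_iV_iz_i^2|\le CR^2$.

Consider the quadratic forms
$$q_i(\zeta)=\int_0^1\tfrac12w_0\zeta'^2+w_1V_i\zeta^2,\qquad\zeta(0)=\zeta(1)=0.$$
At $\lambda_i=0$ the form is positive definite. At $\lambda_i=N^{-1/2}$ we have $q_i(\zeta_0)\le C-c/(\beta N^2)$, with constants independent of $c_1$. This is negative for small $c_1$.

By continuity, we can choose $\lambda_i$ so that the least eigenvalue of $q_i$ is zero. Let $\zeta_i$ be an eigenfunction with $\max|\zeta_i|=1$. From $q_i(\zeta_i)=0$ we get $\int\zeta_i'^2\le C$.

The shortest path of Lemma 7 has length at most $D_0$, and $w\ge w_0-CR^2$ along it. Hence it has $\int|z'|^2\le CR^2$. Using $\sqrt{1+|z'|^2}\ge1+(1-CR)|z'|^2/2$ and $R^3\le\epsilon$, we obtain
$$D\ge D_0+\sum_iq_i(z_i)-C\epsilon\ge D_0-C\epsilon.$$
Conversely, for every $\omega\in[-r,r]^N$, the graph $z_i=\omega_i\zeta_i$ lies in the tube and has $\int|z'|^2\le CR^2$. Its length is at most
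$$D_0+\sum_i\omega_i^2q_i(\zeta_i)+C\epsilon\le D+C\epsilon.$$

By (i), the positions of these graphs at some $s_0$ cover a cube of side $r$ and dimension $n\ge cN$. Take $\rho=\vartheta^{1/8}R$. Comparing volumes, a maximal $2\rho$-separated subset of this cube has size
$$M\ge(cr\sqrt n/\rho)^n\ge(c\vartheta^{-1/8})^n.$$
By (ii), each bump shortens its graph by at least $c\vartheta^{-1/2}\epsilon$. For small $c_2$, this brings the length below $D-2\epsilon$. Lemma 6 gives
$$\log Q_2\ge cN\log(1/\vartheta)\ge c\Psi.$$

*Case (b): $\epsilon>c_2\beta$.* Here the ties come from sign changes. Take $\lambda_i=N^{-1/2}$ and $N=\lfloor c_3\epsilon^{-1/2}\rfloor$. We will fix a small constant $\vartheta$ first and $c_3$ afterwards, so we may assume $\beta\le R^2$.

Since $|\beta\log\cosh(t/\beta)-|t||\le\beta\log2$, (8) gives
$$w=w_0-\kappa w_1|A|+O(R^2)$$
in the tube, with a constant independent of $\vartheta$. The graph with every $z_i=r\zeta_0$ shows that
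$$D\le D_0-cR^2/\vartheta+CR^2.$$
The shortest path of Lemma 7 satisfies
$$D\ge D_0-C\int|A|+c\int|z'|^2-CR^2.$$
Recall that $|A|\le R^2/\vartheta$. For small $\vartheta$, this path therefore has $\int|A|\ge cR^2/\vartheta$ and $\int|z'|^2\le CR^2/\vartheta$. Fix such a $\vartheta$ and absorb it into the constants.

Since $\int|A|\le N^{-3/2}\sum_i\max|z_i|$, we get $\sum_i\max|z_i|\ge cNr$. As $|z_i|\le r$, at least $cN$ indices have $\max|z_i|\ge cr$. By Markov's inequality, at least half of these also have $\int z_i'^2\le Cr^2$. By (i), there is an $s_0$ at which $n\ge cN$ coordinates satisfy $|z_i(s_0)|\ge cr$.

Every sign change of this path is again a shortest path. The Gilbert–Varshamov bound gives $M\ge e^{n/8}$ sign vectors of length $n$ that differ pairwise in at least $n/4$ places. The corresponding positions at $s_0$ are $2\rho$-separated, with $\rho=cR$.

By (ii), each bump shortens its path by at least $cR^2\ge c\epsilon/c_3^2$. This exceeds $2\epsilon$ for small $c_3$. Lemma 6 gives
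$$\log Q_2\ge c\epsilon^{-1/2}\ge c\Psi.$$

In both cases $N\le\beta^{-1/2}$, so the construction fits in dimension $d$. □

The scaling $\beta=1/d$ deserves a separate statement. Under it, [Af2] holds with $L=O(1)$ for Gaussian components whose covariances are bounded below by a constant multiple of the identity, when the means, $x$ and $y$ are within $O(\sqrt d)$ of one another. The mixing weights can be arbitrary. Theorems 2 and 3 give the following for the whole class defined by [Af1] and [Af2].

**Corollary 1 (High-dimensional scaling).** *For $k\ge2$ and $d\ge3$,*
$$Q_k(\epsilon,1/d,d)=\begin{cases}\exp\Theta(\epsilon^{-1/2})&\text{if }\epsilon\ge1/d,\\[2pt](1/\epsilon)^{\Theta(\sqrt d)}&\text{if }\epsilon\le1/d^2.\end{cases}$$

## 6. Conclusions and future work

For a fixed number of log-concave clusters, DBD metrics can be computed with a global guarantee from a number of queries that does not depend on the dimension. With one cluster the cost is polynomial in $1/\epsilon$, uniformly in $\beta$. With two or more its logarithm has order $\Psi(\epsilon,\beta)$. At $\beta=1/d$, the best possible exponent of $1/\epsilon$ has order $\sqrt d$, whereas the guarantees for grids and sample graphs have exponents of order $d$.

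Several questions remain. Our constants depend on $k$ and $L$, and we have not optimized them, so Theorem 2 is not useful for a kernel estimate with one component per sample. The algorithm queries the components separately, as one can for a fitted mixture, and we do not know whether access to their sum is enough. Finally, the hard instances are not Gaussian, and Gaussian mixtures may be easier.
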